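# The Adaptive Anchor Update Need Not Converge: Oscillation on the Line, Arbitrary Flows, and Undecidability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anchor-based clustering is efficient because each sample is linked to only $k$ of $m$ anchors. AnchorGAE builds these links by alternating adaptive-neighbor weights with weighted means until the anchors converge. For $k=1$ this loop is Lloyd's algorithm, which always stops. We ask what the loop can do for $k\ge2$. We first show that, for every $m>k\ge2$, it oscillates forever on an open set of datasets and initializations, even on the real line. We then show that for $m\ge k+2$ it can follow any prescribed vector field, again on an open set of instances. Furthermore, for every $m>k\ge2$ there is a single rational dataset on which convergence from a given initialization is undecidable, so three anchors suffice for universal computation. The cause is the replacement of a regularization parameter by the sparsity $k$. A small change of the update keeps at most $k$ links per sample and restores termination.

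**Index Terms:** Anchors, Adaptive Neighbors, Bipartite Graph, Convergence, Undecidability.

## 1 Introduction

Graph-based clustering scales to large datasets when the graph on $n$ samples is replaced by a bipartite graph between the samples and a few anchors [1]. AnchorGAE, proposed by Zhang, Shi, Zhang, and Li [2], uses such a graph both as its convolution operator and as its reconstruction target. The graph is computed before training and again after every epoch by the same inner loop, Algorithm 1 of [2].

The loop has two steps. Each sample distributes a unit weight over its $k$ nearest anchors by the adaptive-neighbor formula [3], and each anchor moves to the weighted mean of the samples. Both steps solve a subproblem exactly, so it is natural to expect convergence. However, the sparsity is kept at $k$ by choosing the regularization parameter again in every iteration. **The objective therefore changes while it is being minimized.**

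The question of this paper is *whether this loop converges, and what it can do if it does not*. The main results are as follows.

- Convergence is guaranteed exactly when $k=1$. For all $m>k\ge2$ and in every dimension, the anchors and the graph oscillate on an open set of instances (Theorem 1).
- For $m\ge k+2$, the loop can approximate the Euler scheme of any continuous vector field. This behavior survives perturbations of the data and of the anchors (Theorem 2).
- For all $m>k\ge2$, the loop can simulate a universal counter machine exactly. Its convergence is undecidable on one fixed dataset, and so is its termination under a small tolerance (Theorem 3).
- If the regularization parameters are never allowed to increase, the graph stays sparse and the loop terminates under any tolerance on the weighted movement of the anchors (Theorem 4).

## 2 Preliminary and Related Work

### 2.1 Preliminary

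A dataset consists of finitely many points $x_i\in\mathbb R^d$ with positive rational masses $\mu_i$. Clearing denominators and repeating points gives an ordinary unweighted dataset. Norms are Euclidean unless stated otherwise, $(\cdot)_+=\max(\cdot,0)$, and $\mathbf 1$ is the all-ones vector.

Let $C=(c_1,\dots,c_m)$ be the anchors, where $m>k$. For a point $x$, let $d_j=\|x-c_j\|^2$, and let $d_{(k+1)}$ be the $(k+1)$-th smallest of these numbers. Algorithm 1 of [2] is the iteration $C^{t+1}=T(C^t)$, where

$$
b_j(x)=\frac{(d_{(k+1)}-d_j)_+}{\sum_{l=1}^m(d_{(k+1)}-d_l)_+},
\qquad
T(C)_j=\frac{\sum_i\mu_i\,b_j(x_i)\,x_i}{\sum_i\mu_i\,b_j(x_i)}.
\tag{1}
$$

The bipartite graph is $B=(b_j(x_i))_{i,j}$. We call the $(k+1)$-th nearest anchor the *pivot* of $x$.

The map $T$ is *defined* when no denominator in (1) vanishes. This is an open condition on the data, the masses and the anchors, and $T$ is locally Lipschitz in all of them there.

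A *score vector* of $x$ is any $\ell\in\mathbb R^m$ obtained from $(-d_1,\dots,-d_m)$ by positive scaling and by adding a constant. If $\ell_*$ is its $(k+1)$-th largest entry, then the weights are proportional to $(\ell_j-\ell_*)_+$. We also write $b(\ell)$ for these weights.

### 2.2 Alternating Clustering Algorithms

The weights in (1) are due to Nie, Wang, and Huang [3]. They are combined with moving prototypes in K-Multiple-Means [4] and with a graph auto-encoder in AdaGAE [5]. The collapse theorems in [2], [5] describe the weights after a nearly perfect reconstruction. They do not address the convergence of (1), and we know of no earlier proof or disproof of it.

Lloyd's algorithm stops after finitely many steps [6], although it may need exponentially many [7] and predicting its output is PSPACE-complete [8]. The convergence theory of fuzzy $c$-means [9] rests on the decrease of a fixed objective. Self-organizing maps are an earlier example of a prototype rule without an energy function [10].

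### 2.3 Universality of Learning Dynamics

Smale [11] showed that competing species can exhibit arbitrary dynamics. Piecewise linear maps [12] and recurrent neural networks [13] can simulate Turing machines. The closest results in machine learning are those of Andrade, Frongillo, and Piliouras. They proved that continuous-time replicator dynamics in matrix games approximate arbitrary flows [14] and are Turing complete [15]. Theorems 2 and 3 establish such properties for a discrete clustering algorithm with a fixed number of anchors.

We borrow the encoding of counters by real coordinates from the literature on analog computation [12], [13], and a duality argument from Cybenko [16].

**Remark 1.** Our results concern the worst case. The datasets are designed and may have very unequal masses. We make no claim about how often the loop oscillates on benchmark data.

## 3 Methodology

We first locate the gap in the descent argument. Section 3.2 answers the convergence question, Section 3.3 derives an exact reduction on symmetric data, and Section 3.4 states its consequences. Section 3.5 gives the repair. The theorems are proved in Section 5.

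### 3.1 Revisit the Objective

The update (1) is derived in [2] from

$$
\mathcal E(B,C,\gamma)=\sum_i\mu_i\Big(\sum_j b_{ij}\|x_i-c_j\|^2+\gamma_i\sum_j\big(b_{ij}-\tfrac1m\big)^2\Big),
\tag{2}
$$

where each row of $B$ is a probability vector. The weights in (1) minimize (2) when $\gamma_i$ equals

$$
\hat\gamma_i(C)=\tfrac12\sum_l\big(d_{(k+1)}(x_i)-d_l(x_i)\big)_+ .
$$

For a fixed $\gamma_i>0$, the optimal weights are the gradient of the optimal value with respect to the squared distances. Hence anchors influence each other's weights symmetrically. For (1), in the absence of ties, a neighbor $j$ and the pivot $l$ instead satisfy

$$
\frac{\partial b_j}{\partial d_l}=\frac{1-kb_j}{2\hat\gamma_i},
\qquad
\frac{\partial b_l}{\partial d_j}=0 .
$$

For $k=1$ both derivatives vanish. For $k\ge2$, **the pivot acts on the neighbors and receives no reaction**. Our constructions exploit this one-way influence.

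### 3.2 Will the Anchors Converge?

**Theorem 1.** *Let $d\ge1$ and $m>k\ge2$. There exist $n$, a constant $\tau>0$, and a nonempty open set of pairs (unweighted dataset, initial anchors) in $\mathbb R^{nd}\times\mathbb R^{md}$ on which all iterates are defined and*

$$\|C^{t+1}-C^t\|\ge\tau\quad\text{for all }t.$$

*Moreover, one entry of $B$ is zero for four iterations and exceeds $1/2$ for the next four, and this pattern repeats forever.*

Since the set is open, the failure does not depend on ties, repeated points or a special initialization. If the loop is cut off after a fixed number of iterations, the edges of the returned graph depend on that number.

The mechanism involves $k$ anchors that nearly coincide. They spread out when their pivot is close. Their spreading pushes the pivot away, so they contract, and then the pivot returns.

### 3.3 Exact Reduction on Symmetric Data

Let $\mathcal H_D=\{X\in\mathbb R^{D\times m}:X\mathbf 1=0\}$, with the Frobenius inner product. This is a Euclidean space of dimension $D(m-1)$. Let $f_j\in\mathbb R^m$ be the $j$-th unit vector minus $\mathbf 1/m$. For $w\in\mathbb R^D$, define the anchors

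$$C(w)=(wf_1^\top,\dots,wf_m^\top).$$

A *seed* $X\in\mathcal H_D$ of mass $\mu$ stands for all $m!$ column permutations of $X$, each with mass $\mu$.

**Lemma 1.** *Consider seeds $X_i$ with masses $\mu_i$, and let $M=\sum_i\mu_i$. If every $b(X_i^\top w)$ is defined, then $T(C(w))=C(w')$, where*

$$
w'=\frac{m}{(m-1)M}\sum_i\mu_i\,X_i\,b(X_i^\top w).
\tag{3}
$$

*Proof.* The anchors have equal norms, and $\langle X,wf_j^\top\rangle=(X^\top w)_j$. Hence $X^\top w$ is a score vector of $X$, and permuting the columns of $X$ permutes its weights.

Let $X'$ be a uniformly random column permutation of a seed $X$, let $b'$ be its weights, and put $v=Xb(X^\top w)$. Then $\mathbb E b'_j=1/m$, and column $j$ of $\mathbb E[b_j'X']$ is $v/m$. The other columns are equal by symmetry, and all columns sum to zero. Thus $\mathbb E[b'_jX']=vf_j^\top/(m-1)$. Substitution into (1) gives (3). ∎

We use two kinds of seeds. Put $p=f_1+\dots+f_k$, $q=f_1-f_2$ and $\theta=1-k/m$.

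***Ratio seed*** $X=ap^\top+gq^\top$, denoted by $[a,g]$. Let $\alpha=\langle a,w\rangle$ and $\beta=\langle g,w\rangle$, and suppose that $|\beta|<\alpha$. Up to a constant, the first $k$ scores are $\alpha+\beta,\alpha-\beta,\alpha,\dots,\alpha$, and the others are zero. The weights are these scores divided by $k\alpha$, so

$$
Xb(X^\top w)=\theta a+\frac2k\,\frac{\langle g,w\rangle}{\langle a,w\rangle}\,g .
\tag{4}
$$

***Sign seed*** $X=gs^\top$, where $s_j=m+1-2j$. The vector $s$ is strictly decreasing and sums to zero, while $b(s)$ is nonincreasing and nonconstant. Hence the rational number $\kappa=\langle s,b(s)\rangle$ is positive. Since $-s$ is a permutation of $s$, for $\langle g,w\rangle\ne0$ we have

$$
Xb(X^\top w)=\kappa\,\operatorname{sgn}\langle g,w\rangle\;g .
\tag{5}
$$

Equation (4) is an exact form of the one-way influence. The seed reads the state along $a$, but the term it writes along $a$ is constant.

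### 3.4 How Complicated Can the Update Be?

**Theorem 2.** *Let $k\ge2$ and $m\ge k+2$. Let $F$ be a continuous vector field on the closed unit ball $\mathbb B\subset\mathbb R^N$, and let $0<\varepsilon<1$. In dimension $(N+1)(m-1)$ there exist a dataset, a step $h\in(0,\varepsilon)$, an open set $\mathcal U$ of anchor tuples, and a surjection $\pi:\mathcal U\to\mathbb R^N$ whose coordinates are ratios of linear functions, with the following property. Whenever $C\in\mathcal U$ and $y=\pi(C)\in\mathbb B$,*

$$
T(C)\in\mathcal U
\qquad\text{and}\qquad
\|\pi(T(C))-y-hF(y)\|\le\varepsilon h .
$$

*The same holds for every sufficiently small perturbation of the dataset.*

If $F$ is Lipschitz, Gronwall's inequality shows that the iterates can track any solution of $\dot y=F(y)$ in the open ball, on any bounded time interval and to any accuracy. For instance, four anchors in $\mathbb R^{12}$ can track a rescaled Lorenz system.

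An approximation on bounded time intervals cannot give undecidability. The next theorem uses an exact simulation.

**Theorem 3.** *Let $m>k\ge2$. There exist a dataset with rational coordinates, rational anchor tuples $C_a,C_b$, a constant $\tau>0$, and an undecidable set $H\subset\mathbb N$ such that the following holds for every $\nu\in\mathbb N$. Starting from $C^0=C_a+4^{-\nu}C_b$, all iterates are defined, and*

1. *if $\nu\in H$, then $C^t$ converges;*
2. *if $\nu\notin H$, then $\|C^{t+1}-C^t\|\ge\tau$ for all $t$.*

Suppose that the loop runs in exact arithmetic and stops when the movement falls below a fixed tolerance in $(0,\tau)$. Then it stops exactly for $\nu\in H$. In particular, **no computable function of the input size bounds the length of the runs that stop**. In contrast, Lloyd's algorithm visits at most $m^n$ partitions.

### 3.5 Restore Termination

Set $\gamma_i^0=\infty$, and perform the following steps in iteration $t\ge1$.

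1. Set $\gamma_i^t=\min\{\gamma_i^{t-1},\hat\gamma_i(C^{t-1})\}$.
2. Let $B^t$ minimize $\mathcal E(\cdot,C^{t-1},\gamma^t)$. A row with $\gamma_i^t=0$ uses one nearest anchor.
3. Move each anchor with degree $\Delta_j^t=\sum_i\mu_ib_{ij}^t>0$ to its weighted mean.

Apart from the conventions for degenerate cases, only the minimum in step 1 differs from (1).

**Theorem 4.** *Every row of every $B^t$ has at most $k$ nonzero entries, and*

$$
\sum_{t\ge1}\sum_j\Delta_j^t\|c_j^t-c_j^{t-1}\|^2\le\mathcal E_1:=\mathcal E(B^1,C^0,\gamma^1).
$$

*Hence the inner sum falls below any $\tau>0$ within $1+\mathcal E_1/\tau$ iterations.*

## 4 An Exact Example

The following instance can be checked by hand. Let $k=2$ and $m=3$. The dataset consists of the nine distinct column permutations of

$$
X_1=\begin{pmatrix}-1&-1&2\\9&3&-12\end{pmatrix},
\qquad
X_2=\begin{pmatrix}20&20&-40\\-10&-10&20\end{pmatrix},
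$$

regarded as unweighted points of $\mathbb R^6$. These are seeds of masses $1$ and $1/2$, so the prefactor in (3) equals $1$. In both states below, $X_2$ has weights $(1/2,1/2,0)$ and contributes $(10,-5)$.

| $w$ | $X_1^\top w$ | $b(X_1^\top w)$ | $X_1b$ | $w'$ |
|---|---|---|---|---|
| $(9,2)$ | $(9,-3,-6)$ | $(5/6,\,1/6,\,0)$ | $(-1,8)$ | $(9,3)$ |
| $(9,3)$ | $(18,0,-18)$ | $(2/3,\,1/3,\,0)$ | $(-1,7)$ | $(9,2)$ |

Thus the anchors alternate between $C(9,2)$ and $C(9,3)$ forever.

## 5 Proofs of the Theorems

### 5.1 Proof of Theorem 1

The first lemma concerns the planar map

$$
G_\epsilon(Z,V)=\Big(\frac ZV,\; Z+\frac13+17\epsilon\operatorname{sgn}(V-1)\Big).
$$

Without the sign term, this is Pielou's delayed logistic equation [17]. Indices of sets in this subsection are taken modulo $8$.

**Lemma 2.** *For all small $\epsilon>0$ there are disjoint compact sets $Q_0,\dots,Q_7\subset(1/2,2)^2$ with nonempty interiors such that $G_\epsilon(Q_t)\subset\operatorname{int}Q_{t+1}$. Moreover, $V>1$ on $Q_0,\dots,Q_3$ and $V<1$ on $Q_4,\dots,Q_7$.*

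*Proof.* Substitute $Z=2/3+\epsilon y$ and $V=1+\epsilon v$. Uniformly on bounded sets, the map becomes

$$(y,v)\mapsto\big(y-\tfrac23v,\;y+17\operatorname{sgn}v\big)+\mathcal O(\epsilon).$$

The leading map is odd and sends

$$(46,27)\to(28,63)\to(-14,45)\to(-44,3)\to(-46,-27),$$

so it has an orbit of period $8$. Its linear part has trace $1$ and determinant $2/3$, hence spectral radius $\sqrt{2/3}$. It is therefore a strict contraction in some norm. In that norm, take closed balls of a small common radius around the eight points. The leading map sends each ball into a smaller ball concentric with the next one. For small $\epsilon$, the error term keeps the image in the interior of the next ball. ∎

Fix such a rational $\epsilon$. The next lemma realizes $G_\epsilon$ on the line with $m=k+1$. For a small rational $\eta>0$, take the following dataset.

| Point | Mass |
|---|---|
| $0$ | $1-4\eta^2$ |
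| $-1$ and $1$ | $2\eta^2$ each |
| $x_A=1+\eta$ | $\eta^4$ |
| $x_B=3-\eta+(\frac43+68\epsilon)\eta^2$ | $\eta^4$ |
| $x_C=1+\eta^2$ | $136\epsilon\eta^6$ |

Write the anchors as $c_j=\eta^3z_j$ for $j\le k$ and $c_m=u=2+2\eta^2V$. Let $\bar z$ be the mean of the $z_j$, and put

$$Z=\frac18\sum_{j\le k}\big(z_j-\min_lz_l\big),\qquad
\mathcal K_t=\{C:\ |\bar z|\le1,\ (Z,V)\in Q_t\}.$$

The sets $\mathcal K_t$ are compact and disjoint. They have nonempty interiors because $k\ge2$.

**Lemma 3.** *For small $\eta$, the map $T$ is defined on every $\mathcal K_t$ and $T(\mathcal K_t)\subset\operatorname{int}\mathcal K_{t+1}$. For $t=0,\dots,3$, the anchor $u$ is strictly the farthest from $x_C$. For $t=4,\dots,7$, we have $b_m(x_C)>1/2$.*

*Proof.* On the sets $\mathcal K_t$, the $z_j$ are bounded and $|V-1|$ is bounded below, independently of $\eta$. All estimates below are uniform on these sets. We use the scores $2xc-c^2$, which are

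$$
\ell_j=2x\eta^3z_j+\mathcal O(\eta^6)\quad(j\le k),
\qquad
\ell_m=2u(x-1-\eta^2V).
$$

For $x\in\{0,\pm1\}$ the pivot is $u$. With $\bar\ell$ the mean of $\ell_1,\dots,\ell_k$, we have

$$b_j=\frac1k+\frac{\ell_j-\bar\ell}{k(\bar\ell-\ell_m)}\qquad(j\le k).$$

Thus $b_j(0)$ and $b_j(-1)$ equal $1/k+\mathcal O(\eta^3)$, while

$$b_j(1)=\frac1k+\frac{\eta(z_j-\bar z)}{2kV}+\mathcal O(\eta^2).$$

For the remaining points, whenever $u$ is the nearest anchor, the pivot is the leftmost anchor and

$$
1-b_m=\frac{\Sigma}{\ell_m-\ell_*+\Sigma},
\qquad
\Sigma=\sum_{j\le k}(\ell_j-\ell_*)=16x\eta^3Z+\mathcal O(\eta^6).
$$

This gives $b_m(x_A)=1-4\eta^2Z+\mathcal O(\eta^3)$ and $b_m(x_B)=1-\mathcal O(\eta^3)$. At $x_C$ we have $\ell_m=2u\eta^2(1-V)$. If $V<1$, then $b_m(x_C)=1-\mathcal O(\eta)$. If $V>1$, then $u$ is strictly the farthest anchor and $b_m(x_C)=0$. In particular, all weights are defined.

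We now compute the means. The points $x_A,x_B,x_C$ have total mass $\mathcal O(\eta^4)$, so for $j\le k$,

$$
c_j'=\frac{2\eta^2\big(b_j(1)-b_j(-1)\big)+\mathcal O(\eta^4)}{1/k+\mathcal O(\eta^3)}
=\eta^3\,\frac{z_j-\bar z}{V}+\mathcal O(\eta^4).
$$

Hence $\bar z'=\mathcal O(\eta)$ and $Z'=Z/V+\mathcal O(\eta)$.

Only $x_A,x_B,x_C$ can give weight to $u$. Let $\chi=1$ if $V<1$ and $\chi=0$ otherwise. After canceling $\eta^4$,

$$
u'-2=\frac{(\eta-1)(1-4\eta^2Z)+1-\eta+(\frac43+68\epsilon)\eta^2-136\epsilon\eta^2\chi+\mathcal O(\eta^3)}{2+\mathcal O(\eta^2)}.
$$

Dividing by $2\eta^2$ gives $V'=Z+\frac13+17\epsilon-34\epsilon\chi+\mathcal O(\eta)$. Therefore $(Z',V')=G_\epsilon(Z,V)+\mathcal O(\eta)$, and the claim follows from Lemma 2 and compactness. ∎

*Proof of Theorem 1.* Fix $\eta$ as in Lemma 3. Its conclusions are open conditions on compact sets, so they survive small uniform perturbations. We use this fact three times.

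To add an anchor, put a new data point at a large $R$ and replace $\mathcal K_t$ by $\mathcal K_t\times[R-1,R+1]$. Every old point is closer to all old anchors than to the new one, so its weights do not change. The new anchor is strictly the nearest to the new point, and it therefore moves to $R$. If the new point has sufficiently small mass, the updates of the old anchors change arbitrarily little. Repeating this step gives every $m>k$.

To pass to $\mathbb R^d$, keep the data on a line and allow the anchors to have components of norm at most $r$ orthogonal to it. The updated anchors lie on the line, and for small $r$ their positions along it change arbitrarily little.

Finally, replace the masses by repetitions and perturb all $n$ points independently by sufficiently small amounts. Every run starting in $\operatorname{int}\mathcal K_0$ then visits the eight disjoint compact sets cyclically. Their smallest mutual distance serves as $\tau$. The weight of a copy of $x_C$ on $u$ is the required entry of $B$. ∎

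### 5.2 Proof of Theorem 2

We work in $\mathcal H_{N+1}$. Let $e_0,\dots,e_N$ be the standard basis of $\mathbb R^{N+1}$, and put

$$\mathcal V=\{C(w):w\in\mathbb R^{N+1}\},\qquad \lambda=\frac{m-k}{m-1},\qquad \omega=\sqrt{kN\theta/2}.$$

The *base dataset* consists of the $2N$ ratio seeds $[e_0,\pm\omega e_i]$, $1\le i\le N$, each of mass $1/(2N)$. Let $T_0$ be its update. By (4), for $w$ near $\lambda e_0$ the sum in (3) equals $\theta w/w_0$. In particular, $C^*=C(\lambda e_0)$ is a fixed point. The following lemma shows that $T_0$ damps the perturbations that break the symmetry.

**Lemma 4.** *If $m\ge k+2$, there are $\varrho<1$ and an open neighborhood $\mathcal N$ of $C^*$ such that*

$$\|T_0(C+z)-T_0(C)\|\le\varrho\|z\|$$

*whenever $C,C+z\in\mathcal N$ and $z\perp\mathcal V$.*

*Proof.* A random point of the base dataset has the form

$$X=e_0p_S^\top\pm\omega e_i(f_l-f_{l'})^\top,\qquad p_S=\sum_{j\in S}f_j .$$

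Here $S$ is a uniform $k$-subset, $(l,l')$ is a uniform ordered pair of distinct elements of $S$, and $i$ and the sign are uniform and independent.

Use the scores $\ell_j=-\frac12\|X-c_j\|^2$. Near $C^*$ the neighbors of $X$ are the anchors in $S$, and for $j\in S$,

$$b_j=\frac1k+\frac{\ell_j-\bar\ell}{k(\bar\ell-\ell_*)},$$

where a bar denotes the mean over $S$. The numerator is smooth and vanishes at $C^*$. The denominator is locally Lipschitz and equals $k\lambda$ there. Hence, as $C\to C^*$ and $z\to0$,

$$
b_j|_{C+z}-b_j|_{C}=\frac{\zeta_j-\bar\zeta}{k\lambda}+o(\|z\|),
\qquad \zeta_j=\langle X-c_j^*,z_j\rangle .
$$

Write $T_0(C)_j=c_j^*+\mathbb E[b_j(X-c_j^*)]/\mathbb E b_j$. At $C^*$ the numerator is zero and $\mathbb Eb_j=1/m$. Thus $T_0(C+z)-T_0(C)=Jz+o(\|z\|)$ in the same limit, where

$$
\langle z',Jz\rangle=\frac m{k\lambda}\,\mathbb E\sum_{j\in S}(\zeta_j-\bar\zeta)(\zeta'_j-\bar\zeta')
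$$

and $\zeta'$ is formed from $z'$. So $J$ is symmetric and positive semidefinite.

Let $z_j^i\in\mathbf 1^\perp$ denote row $i$ of $z_j$. Then

$$\zeta_j=\langle p_S-\lambda f_j,z_j^0\rangle\pm\omega\langle f_l-f_{l'},z_j^i\rangle .$$

Averaging over the sign removes the cross terms. Hence $\langle z,Jz\rangle=\Phi_0+\dots+\Phi_N$, where $\Phi_i$ depends only on the rows with index $i$.

*Row $0$.* Given $j\in S$, the mean of $p_S$ is $\lambda f_j$. The variance formula for sampling $k-1$ of $m-1$ items without replacement gives

$$
\operatorname{Var}\big(\langle p_S,z_j^0\rangle\mid j\in S\big)\le\frac{(k-1)(m-k)}{(m-1)(m-2)}\|z_j^0\|^2 .
$$

Centering does not increase a sum of squares, and $\Pr(j\in S)=k/m$. Therefore

$$\Phi_0\le\frac{k-1}{m-2}\sum_j\|z_j^0\|^2,$$

and the factor is less than $1$ because $m\ge k+2$.

*Row $i\ge1$.* Let $Y$ be the $m\times m$ matrix with columns $z_j^i$. Let $P_S$ be the orthogonal projection onto the vectors that are supported on $S$ and sum to zero. Since $m\omega^2/(k\lambda N)=(m-1)/2$,

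$$
\Phi_i=\frac{m-1}2\,\mathbb E\|P_SY^\top(f_l-f_{l'})\|^2
\le\frac{m-1}2\,\mathbb E\|Y^\top(f_l-f_{l'})\|^2=\|Y\|_F^2 .
$$

Equality requires $Y^\top(f_l-f_{l'})$ to lie in the range of $P_S$ for every $S$ containing $l$ and $l'$. Any third index is missed by some such $S$, so each $f_l-f_{l'}$ is an eigenvector of $Y^\top$. The identity $(f_l-f_{l'})+(f_{l'}-f_{l''})=f_l-f_{l''}$ forces all these eigenvalues to agree. Since also $Y^\top\mathbf 1=0$, there is one scalar $c$ with $z_j^i=cf_j$ for all $j$.

Consequently the eigenvalues of $J$ lie in $[0,1]$, and the eigenspace for $1$ is contained in $\mathcal V$. Any $\varrho<1$ that exceeds all the remaining eigenvalues works on a small enough $\mathcal N$. ∎

*Proof of Theorem 2.* The functions $1/(1+\langle a,y\rangle)$ with $\|a\|\le1/2$ span a dense subspace of the continuous functions on $\mathbb B$. Indeed, a signed measure that annihilates them also annihilates their derivatives in $a$ at $a=0$. These derivatives are nonzero multiples of all the monomials, so the measure is zero. We can therefore choose a finite sum

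$$
\tilde F(y)=\sum_i\frac{\nu_iv_i}{1+\langle a_i,y\rangle},
\qquad \sup_{\mathbb B}\|F-\tilde F\|\le\varepsilon/3,
$$

with $\|a_i\|\le1/2$, positive rational $\nu_i$, and signed coordinate vectors $v_i$.

Let $r,h\in(0,1)$ be rational, with $r<\lambda$ and $r\omega<1$. For each $i$, add to the base dataset the ratio seeds

$$\big[(1,a_i/r),\ \tfrac14(1,v_i)\big]
\qquad\text{and}\qquad
\big[(1,-a_i/r),\ 0\big],$$

each with mass $8k\theta rh\nu_i$. Let $T$ be the resulting update, and define the compact set

$$\mathcal S=\{C(w):\ w=w_0(1,ry),\ |w_0-\lambda|\le r,\ y\in\mathbb B\}.$$

On $\mathcal S$, the new seeds satisfy $|\langle g,w\rangle|<w_0/2\le\langle a,w\rangle$, and the base seeds satisfy $|\langle g,w\rangle|\le r\omega w_0<w_0$. By (4), the sum in (3) is

$$
\theta(1,ry)+8k\theta rh\sum_i\nu_i\Big(2\theta(1,0)+\frac1{8k}\,\frac{1+r\langle v_i,y\rangle}{1+\langle a_i,y\rangle}\,(1,v_i)\Big).
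$$

The total mass of the seeds is $1+\mathcal O(rh)$. Writing $w'=w_0'(1,ry')$, we obtain

$$
w_0'=\lambda+\mathcal O(rh),\qquad y'=y+h\tilde F(y)+\mathcal O(rh),
\tag{6}
$$

with constants independent of $r$ and $h$.

First fix $r$ so small that $\mathcal S\subset\mathcal N$ and the last error in (6) is at most $\varepsilon h/3$. The positions of the new seeds are now fixed, and their masses are proportional to $h$. Their weights are Lipschitz on a fixed neighborhood of $\mathcal S$, so $T-T_0$ has Lipschitz constant $\mathcal O(h)$ there.

Next fix $h<\varepsilon$ so small that this Lipschitz constant is at most $(1-\varrho)/2$ and $|w_0'-\lambda|\le r/2$ on $\mathcal S$. By Lemma 4, for all small $\delta>0$,

$$
\|T(C+z)-T(C)\|\le\frac{1+\varrho}2\,\delta
\qquad(C\in\mathcal S,\ z\perp\mathcal V,\ \|z\|\le\delta).
\tag{7}
$$

Finally, let

$$\mathcal U=\{C(w_0(1,ry))+z:\ |w_0-\lambda|<r,\ y\in\mathbb R^N,\ z\perp\mathcal V,\ \|z\|<\delta\},$$

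and let $\pi$ return $y$. In (7) we have $T(C)\in\mathcal V$, so $T(C+z)$ lies at distance less than $\delta$ from $\mathcal V$. For small $\delta$ it follows that $T(C+z)\in\mathcal U$ and $\|\pi(T(C+z))-y'\|<\varepsilon h/3$. Together with (6), this proves the stated bound with strict inequality. These open conditions hold on the whole compact set in (7), so they survive small perturbations of the data. ∎

### 5.3 Proof of Theorem 3

We first turn the two kinds of seeds into an exact class of maps.

**Lemma 5.** *Let $I_1,I_2$ be finite index sets, let $\xi_*,g_i\in\mathbb Q^N$, let the $\alpha_i$ be affine functions with rational coefficients, and let $R\ge1$. Put*

$$
\Psi(\xi)=\xi_*+\sum_{i\in I_1}\operatorname{sgn}\langle g_i,\xi\rangle\,g_i+\sum_{i\in I_2}\frac{\langle g_i,\xi\rangle}{\alpha_i(\xi)}\,g_i .
$$

*For $m>k\ge2$ there are a rational dataset in $\mathcal H_{N+1}\subset\mathbb R^{(N+1)m}$ and an integer $L>0$ such that*

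$$T(C(L,\xi))=C(L,\Psi(\xi))$$

*whenever $\|\xi\|\le R$, $\langle g_i,\xi\rangle\ne0$ for all $i\in I_1$, and $\alpha_i(\xi)\ge1/R$ for all $i\in I_2$.*

*Proof.* Write $\alpha_i(\xi)=\alpha_i(0)+\langle v_i,\xi\rangle$ and put $a_i=(\alpha_i(0)/L,v_i)$, so that $\langle a_i,(L,\xi)\rangle=\alpha_i(\xi)$. Choose a rational $\delta>0$ with $\delta R^2\|g_i\|<1$ for all $i$, and put $\mu=k/(2\delta^2)$. Use the following seeds:

- for $i\in I_2$, the ratio seed $[a_i,(0,\delta g_i)]$ with mass $\mu$;
- for $i\in I_1$, the sign seed with vector $(0,g_i)$ and mass $1/\kappa$;
- the sign seed with vector $g_*=(L,\xi_*)-\mu\theta\sum_{i\in I_2}a_i$ and mass $1/\kappa$.

The choice of $\delta$ makes (4) applicable. Uniformly for $\|\xi\|\le R$, we have $\langle g_*,(L,\xi)\rangle=L^2+\mathcal O(1)$, which is positive for large $L$. By (4) and (5), the sum in (3) then equals $(L,\Psi(\xi))$. Multiplying all seed matrices by $(m-1)M/m$ leaves the weights $b(X_i^\top w)$ unchanged and cancels the prefactor in (3). ∎

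*Proof of Theorem 3.* We use Minsky's theorem [18, Ch. 14]: there is a fixed two-counter program for which the set $H$ of integers $\nu$ such that it halts from the counter values $(\nu,0)$ is undecidable.

We may assume that each instruction is an increment, a decrement, a zero test, an idle step, or the halt, and that decrements are executed only on positive counters. In the control graph, a test has two outgoing edges and every other instruction has one. The halt has a loop. By inserting idle steps, we ensure that it is the only loop and that some edge enters the initial instruction.

*The map.* Give each counter a coordinate $y$, and give each edge $e$ a pair of coordinates. In the plane of $e$, set $\xi_*=(2000,-2020)$ and write the state as

$$(2000,-2020)+\sigma_e(1,1)+\rho_e(1,0).$$

Then $\sigma_e$ and $\rho_e$ are rational affine functions of $\xi$. For an instruction $i$, let $A_i=\sum_{e\text{ entering }i}(1+\sigma_e)/2$. For an edge $e$ leaving $i$, let

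$$
\phi_e=\begin{cases}
A_i-\frac12,& i\text{ is not a test},\\
A_i+y-\frac32,& e\text{ is the zero branch of a test of }y,\\
A_i-y-\frac12,& e\text{ is the nonzero branch of a test of }y.
\end{cases}
$$

In the plane of $e$, use a sign term with vector $(1,1)$, and a ratio term with vector $(1,0)$ and denominator $100(1-\phi_e)$. On a counter coordinate $y$, set $\xi_*=0$ and use one ratio term with the unit vector and the denominator

$$\alpha_y=1+\sum_{i\text{ increments }y}A_i-\frac12\sum_{i\text{ decrements }y}A_i .$$

The resulting map $\Psi$ is

$$
\sigma_e'=\operatorname{sgn}(\rho_e+2\sigma_e-20),
\qquad
\rho_e'=\frac{2000+\sigma_e+\rho_e}{100(1-\phi_e)},
\qquad
y'=\frac y{\alpha_y}.
\tag{8}
$$

*The encoding.* Call $\rho_e$ *high* if it lies in $[25,41]$ and *low* if it lies in $[0,17]$. For $\sigma_e=\pm1$, a high value gives $\sigma_e'=1$ and a low value gives $\sigma_e'=-1$. A state *encodes* a configuration of the program if

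- the edge just traversed has $\sigma_e=1$ and high $\rho_e$;
- all other edges have $\sigma_e=-1$ and low $\rho_e$;
- a counter with value $c$ has $y=4^{-c}$.

*Two iterations perform one instruction.* In an encoding state, $A_i$ is the indicator of the current instruction, and each $y$ lies in $\{1\}\cup(0,1/4]$. Hence

$$
\phi_e\in[\tfrac14,\tfrac12]\ \text{ for the next edge of the computation},
\qquad
\phi_e\in[-\tfrac32,-\tfrac14]\ \text{ for all other edges}.
\tag{9}
$$

The numerator of $\rho_e'$ lies in $[1999,2042]$. Its denominator lies in $[50,75]$ for the next edge and in $[125,250]$ otherwise. So the first iteration leaves every $\sigma_e$ unchanged, makes $\rho_e$ high on the next edge, and makes it low elsewhere. It halves $y$ for an increment, doubles it for a decrement, and otherwise preserves it.

The bounds (9) still hold in this intermediate state. The $A_i$ are unchanged, and every $y$ lies in $(0,1]$, which suffices for the edges leaving inactive instructions. If the current instruction is a test, then no counter has changed.

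The second iteration therefore sets $\sigma_e=1$ exactly on the next edge, keeps the same high and low pattern, and halves or doubles the counter again if required. The result encodes the next configuration.

All these states lie in one bounded set, the arguments of the signs are nonzero, and the denominators are at least $1/2$. Thus Lemma 5 realizes every run on one dataset. Choose the initial values of $\rho_e$ to be $25$ or $0$, as the encoding requires. The input $\nu$ enters only through one coordinate $y=4^{-\nu}$, so the initial anchors have the form $C_a+4^{-\nu}C_b$.

*The two cases.* If the program halts, then all $\sigma_e$ and $y$ are eventually constant. By (8), each $\rho_e$ then follows an affine recursion with positive slope at most $1/50$, so the anchors converge.

If the program does not halt, consecutive edges always differ. In the first iteration of each instruction some $\rho_e$ changes by at least $8$, and in the second some $\sigma_e$ changes by $2$. The anchors are a fixed injective affine function of these variables, so they move by at least a fixed $\tau>0$. ∎

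### 5.4 Proof of Theorem 4

Fix a row, and let $d_j$ be its squared distances to the anchors $C^{t-1}$. If $\gamma_i^t=0$, the row has one nonzero entry. Otherwise the optimality conditions give $b^t_{ij}=(\vartheta-d_j)_+/(2\gamma_i^t)$, where

$$\sum_j(\vartheta-d_j)_+=2\gamma_i^t\le2\hat\gamma_i(C^{t-1})=\sum_j(d_{(k+1)}-d_j)_+ .$$

Hence $\vartheta\le d_{(k+1)}$, and at most $k$ entries are nonzero.

The rest is the usual descent argument. The objective (2) is nondecreasing in each $\gamma_i$, so

$$
\mathcal E(B^{t+1},C^t,\gamma^{t+1})\le\mathcal E(B^t,C^t,\gamma^{t+1})\le\mathcal E(B^t,C^t,\gamma^t).
$$

Since $C^t$ consists of weighted means, the right side equals

$$\mathcal E(B^t,C^{t-1},\gamma^t)-\sum_j\Delta_j^t\|c_j^t-c_j^{t-1}\|^2 .$$

Summing over $t$ and using $\mathcal E\ge0$ completes the proof. ∎

## 6 Conclusion

We have studied the loop that builds the bipartite graph of AnchorGAE. With one neighbor it is Lloyd's algorithm. With two or more neighbors, the pivot has a one-way influence that allows stable oscillation on the line, arbitrary flows, and universal computation. Preventing the regularization parameters from increasing restores a descent argument and keeps the graph sparse.

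Two questions remain open. Our proof of Theorem 2 needs $m\ge k+2$, and we do not know whether its conclusion holds for $m=k+1$. We also do not know the smallest dimension in which convergence is undecidable.
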